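# How Little Can a Learner Forget? The Minimax Effect of Task Similarity and Overparameterization under Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldfarb et al. (2024) computed how much gradient descent forgets in two-task linear regression when the second task rotates a random subspace of the first task's $p$ features. We ask how far any other learner can improve on their formula. We determine the exact limiting minimax forgetting over all learners that keep their weights and $o(p^2)$ arbitrary bits between the tasks. The optimum is attained by multiplying the weights by one scalar before resuming gradient descent. The memory threshold is sharp: $\varepsilon p^2$ bits do strictly better, for every $\varepsilon>0$. Unlike the forgetting of gradient descent, the minimax forgetting is monotone in task similarity and vanishes with overparameterization. It is within a factor of two of $(m/p)(d/p)$, where $m$ is the rotated dimension and $d$ is the rank of the data. The lower bound must handle a second task that reveals much about the first. We do so through a representation in which the two tasks are conditionally independent.

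## 1 Introduction

A model trained on a new task tends to lose accuracy on an old one. Several studies find that this loss is largest when the two tasks are moderately similar (Ramasesh et al., 2020; Lee et al., 2021; Evron et al., 2022). Others find that it decreases as the model grows (Goldfarb & Hand, 2023).

Goldfarb et al. (2024) captured both effects in one formula. Their first task has rank $d$ in $p$ dimensions, and their second task rotates it in a random $m$-dimensional subspace. Dissimilarity is measured by $\alpha=m/p$ and overparameterization by $\beta=1-d/p$. As $\beta\to1$, the worst-case forgetting of gradient descent tends to $\alpha^2(1-\alpha)^2$. Forgetting thus survives unlimited overparameterization and peaks at intermediate similarity.

The formula is exact, but it describes one algorithm. It leaves open which part of the forgetting is forced by the tasks. A learner that stores the first dataset can train jointly, so the question needs a limit on memory. Known quadratic memory bounds for regression (Dagan et al., 2019) do not settle it. They rest on independent blocks of data and give an unspecified constant error. Here the second dataset is a partial rotation of the first, and a short memory might unlock the information it contains.

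We show that this does not happen. With subquadratic memory, the best a learner can do is rescale its weights. Table 1 illustrates the result.

| Dissimilarity $\alpha$ | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|
| Gradient descent | 0.0355 | 0.0614 | 0.0370 | 0.0102 |
| Best learner with $o(p^2)$ bits | 0.0013 | 0.0031 | 0.0058 | 0.0101 |

*Table 1: Limiting worst-case forgetting at $\beta=0.99$, evaluated from Theorem 2.*

Our contributions are as follows.

- We prove a lower bound with the exact constant for all learners with subquadratic memory, at every level of similarity and overparameterization. Neither their computation nor the norm of their output is restricted.
- We give a one-scalar rule that attains the bound, and we show that the bound fails under any quadratic budget.
- We show that the optimal forgetting is increasing in $\alpha$ and is of order $\alpha(1-\beta)$. In this model, the intermediate peak and the nonvanishing limit are both avoidable.

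## 2 Analysis

### 2.1 Data Model and Assumptions

We use the model of Goldfarb et al. (2024). The first task is an arbitrary matrix $X_1\in\mathbb R^{n\times p}$ of rank $d$, with nonzero labels $y\in\operatorname{range}(X_1)$. The second task has the same labels and the data matrix

$$X_2=X_1O,\qquad O=Q_p\begin{bmatrix}Q_m&\\&I_{p-m}\end{bmatrix}Q_p^\top ,$$

where $Q_p$ and $Q_m$ are independent Haar orthogonal matrices. The learner does not observe $O$. We let $p\to\infty$ with

$$m/p\to\alpha\in(0,1],\qquad 1-d/p\to\beta\in(0,1),$$

and write $\rho=1-\alpha$ and $\gamma=1-\beta$.

Let $P_i=X_i^+X_i$ be the projection onto the row space of task $i$. The minimum-norm solutions of the two tasks are $w=X_1^+y$ and $u=X_2^+y=O^\top w$.

### 2.2 The Analyzed Learners

**Definition 1 (Minimax forgetting).** A *$b$-bit learner* reads $(X_1,y)$ and keeps the exact vector $w$, together with a string $M\in\{0,1\}^b$ of its choice. It then reads $(X_2,y)$ and outputs a vector $\hat w$ with $X_2\hat w=y$. Both stages are arbitrary measurable maps and may share a random seed. The minimax forgetting is

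$$F_p(b)=\inf_{b\text{-bit learners}}\ \sup_{X_1,y}\ \frac{\mathbb E\|X_1\hat w-y\|^2}{\|X_1\|^2\|w\|^2}.$$

Matrix norms without a subscript are spectral norms, and the normalization is that of Goldfarb et al. (2024). At logarithmic precision, $o(p^2)$ bits can hold a diagonal Fisher matrix, or any $o(p/\log p)$ examples, gradients or checkpoints. Section 2.4 removes the requirement $X_2\hat w=y$.

The following learner uses no extra bits.

> **Scheme 1: Rescaled warm start with factor $c$**
>
> 1. Run gradient descent on the first task from $0$, obtaining $w$.
> 2. Run gradient descent on the second task from $cw$, and output its limit.

Gradient descent with a small step size converges to the projection of its starting point onto the solution set. The output is therefore

$$v_c=u+c(I-P_2)w .$$

Goldfarb et al. (2024) analyze the case $c=1$.

### 2.3 Key Result: Rescaling Is Optimal below Quadratic Memory

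Define

$$\begin{aligned}
A_0&=\alpha(\alpha\beta+2\gamma),\\
A_1&=\alpha\beta\big[(1-\rho^2)\beta+(1+\rho+\rho^2)\gamma\big],\\
A_2&=\alpha\beta\big[\alpha(1+\rho)^2(\beta^2+\gamma^2)+(1+\rho+\rho^2+3\rho^3)\beta\gamma\big],
\end{aligned}$$

and set

$$c_\star=A_1/A_2,\qquad F_\star(\alpha,\beta)=A_0-A_1^2/A_2 .$$

**Theorem 2.** *There are constants $C,\kappa>0$, depending only on $\alpha$ and $\beta$, such that the following hold for every $\varepsilon\in(0,1]$.*

1. *The normalized worst-case forgetting of Scheme 1 tends to $A_0-2cA_1+c^2A_2$. At $c=c_\star$ this equals $F_\star$.*
2. *$\liminf_p F_p(\lfloor\varepsilon p^2\rfloor)\ge F_\star-C\sqrt\varepsilon$.*
3. *$\limsup_p F_p(\lfloor\varepsilon p^2\rfloor)\le F_\star-\kappa\varepsilon$.*

*Consequently, $F_p(b)\to F_\star$ if and only if $b=o(p^2)$.*

At $c=1$, the first part expands to the polynomial in the main theorem of Goldfarb et al. (2024). The second part is our main result. The proof is in Appendix A.

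**Proof sketch.** Draw $X_1$ uniformly among matrices with orthonormal rows. By convexity, a learner can improve on $v_{c_\star}$ only by predicting the first task's gradient at that point. This requires applying the forgotten matrix $P_1$ to a vector that depends on $X_2$.

We reveal side information under which $X_1$ and $X_2$ are exactly independent. Apart from a multiple of $w$ and a small error, the vector in question remains spread over $\eta p$ directions, for a small constant $\eta$. A message of $\varepsilon p^2$ bits can shift the conditional mean of $P_1$ in only about $\varepsilon p$ directions, so it contributes $O(\varepsilon/\eta)$. The side information itself contributes $O(\eta)$, and we take $\eta=\sqrt\varepsilon$. A second use of the same representation shows that outputs of very large norm do not help.

The optimal scheme does not need to be told $\alpha$. By Lemma 7 below, the observable quantity $\langle w,u\rangle/\|w\|^2$ converges to $\rho$. Clipping it to $[0,1]$ and substituting it into $c_\star$, which extends continuously to that interval, gives the same limit.

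#### 2.3.1 Extremal cases

**High overparameterization ($\beta\to1$).** The forgetting of Scheme 1 tends to $(c(1-\rho^2)-\alpha)^2$. This is $\alpha^2(1-\alpha)^2$ at $c=1$, and it is zero at $c=1/(2-\alpha)$. The unavoidable part is

$$F_\star=\alpha\gamma\,\frac{1+\rho-\rho^2+\rho^3}{(1+\rho)^2}+O(\gamma^2).$$

**The interpolation threshold ($\beta\to0$).** Here $F_\star\to2\alpha$, so gradient descent is optimal in this limit.

**Full rotation ($\alpha=1$).** Here $F_\star=\gamma+\gamma^2/(1-\gamma+\gamma^2)$, while gradient descent gives $\gamma+2\gamma^2-\gamma^3$. The two agree to first order in $\gamma$. The large gains in Table 1 are thus specific to partial rotations.

#### 2.3.2 The optimal interplay between similarity and overparameterization

**Corollary 3.** *For every $\beta\in(0,1)$, the function $F_\star$ is strictly increasing in $\alpha$. Moreover,*

$$\tfrac12\,\alpha(1-\beta)\le F_\star(\alpha,\beta)\le2\,\alpha(1-\beta),$$

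*and neither constant can be improved.*

For an optimal learner, the two effects therefore combine as a product, up to a factor of two. The proof is in Appendix C.

### 2.4 Learners That Trade One Task against the Other

Regularized and early-stopped learners do not fit the second task exactly. To cover them, we drop that constraint and replace the numerator in Definition 1 by

$$\mathbb E\big[\|X_1\hat w-y\|^2+\lambda\|X_2\hat w-y\|^2\big].$$

**Theorem 4.** *For every $\lambda>0$ and $b=o(p^2)$, this minimax value converges to $\min_{a\in\mathbb R^3}\Phi_\lambda(a)$. Here, with $s=a_1+a_2-1$,*

$$\begin{aligned}\Phi_\lambda(a)={}&a_1^2A_0-2a_1a_3A_1+a_3^2A_2+2s\big(a_3\beta(1-\rho^2)-a_1\alpha\big)+s^2\\&+\lambda\big(a_2^2A_0-2a_2s\alpha+s^2\big).\end{aligned}$$

*The limit is attained by the output $a_1u+a_2w+a_3(I-P_2)w$ at any minimizer $a$.*

## 3 Discussion

**Comparison to analyses of particular algorithms.** Hiratani (2024) recovers the curve $\alpha^2(1-\alpha)^2$ in a teacher–student model. That work shows that regularization with the full Fisher matrix removes forgetting in a low-rank limit, while diagonal and Euclidean penalties are less robust. Levinstein et al. (2025) and Karpel et al. (2026) optimize the strength of isotropic regularization over many tasks. Our lower bound instead covers every method that fits in subquadratic memory. Shrinking the weights before retraining is itself a known device, proposed by Ash & Adams (2020) to improve generalization after a warm start.

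**Comparison to memory lower bounds.** The closest result is that of Dagan et al. (2019). Starting from two independent random subspaces, they show that one-pass regression needs $\Omega(p^2)$ bits to reach a sufficiently small constant error. Chen et al. (2022) show that continual PAC learning needs memory that grows with the number of tasks. Xu (2027) determines, up to constants or logarithms, the memory needed for low-rank updates that protect old regression tasks. To our knowledge, no earlier bound identifies the exact error below the quadratic threshold when the new data are a random partial rotation of the old.

**Origins of the tools.** Our problem is one of compression with side information at the decoder (Wyner & Ziv, 1976). Conditioning on a variable that makes two sources independent goes back to Wyner (1975). Resampling a Haar matrix outside a revealed subspace is standard in the analysis of message passing (Rangan et al., 2019). Lemma 10 is the usual bound on selection bias in terms of information (Russo & Zou, 2016). The new ingredient is the representation in Lemma 8, which decouples the tasks while revealing too little to change the optimal constant.

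### 3.1 Limitations and Future Work

Our results are asymptotic, with $\alpha$ and $\beta$ fixed, and they concern the training loss of linear models. We make no claim about neural networks. The gain from $\varepsilon p^2$ bits lies between the orders $\varepsilon$ and $\sqrt\varepsilon$, and the exact trade-off at quadratic memory remains open.

## References

- J. Ash and R. Adams. On warm-starting neural network training. *NeurIPS*, 2020.
- X. Chen, C. Papadimitriou, and B. Peng. Memory bounds for continual learning. *FOCS*, 2022.
- B. Collins and P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*, 2006.
- Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.
- I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.
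- D. Goldfarb, I. Evron, N. Weinberger, D. Soudry, and P. Hand. The joint effect of task similarity and overparameterization on catastrophic forgetting: an analytical model. *ICLR*, 2024.
- D. Goldfarb and P. Hand. Analysis of catastrophic forgetting for random orthogonal transformation tasks in the overparameterized regime. *AISTATS*, 2023.
- N. Hiratani. Disentangling and mitigating the impact of task similarity for continual learning. arXiv:2405.20236, 2024.
- G. Karpel, E. Moroshko, R. Levinstein, R. Meir, D. Soudry, and I. Evron. Optimal L2 regularization in high-dimensional continual linear regression. arXiv:2601.13844, 2026.
- S. Lee, S. Goldt, and A. Saxe. Continual learning in the teacher-student setup: impact of task similarity. *ICML*, 2021.
- R. Levinstein, A. Attia, M. Schliserman, U. Sherman, T. Koren, D. Soudry, and I. Evron. Optimal rates in continual linear regression via increasing regularization. arXiv:2506.06501, 2025.
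- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.
- A. Nica and R. Speicher. *Lectures on the Combinatorics of Free Probability*. Cambridge, 2006.
- V. Ramasesh, E. Dyer, and M. Raghu. Anatomy of catastrophic forgetting. arXiv:2007.07400, 2020.
- S. Rangan, P. Schniter, and A. Fletcher. Vector approximate message passing. *IEEE Trans. Inf. Theory*, 2019.
- D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.
- A. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inf. Theory*, 1976.
- P. Xu. Information required to preserve past learning. arXiv:2612.50215, 2027.

## A Proofs of the Main Results (Section 2)

Throughout the appendices, $\Pi_S$ is the orthogonal projection onto a subspace $S$. Constants $C$ and $\kappa$ may depend on $\alpha$, $\beta$ and the fixed coefficients of the vectors under discussion. They do not depend on $p$, $\varepsilon$ or the learner. All $o(1)$ terms are uniform over learners.

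**The hard instance.** Take $n=d$ and a fixed unit vector $y$, and draw $X_1$ uniformly subject to $X_1X_1^\top=I_d$. Then $w=X_1^\top y$ and $u=X_2^\top y$ are unit vectors, and the normalization equals one. The supremum in Definition 1 is at least the average over this instance. For lower bounds we may thus fix the seed and assume that the learner is deterministic. Let $b\le\varepsilon p^2$, and define

$$\mathcal V=\sigma(w,M,X_2),\qquad \bar P=\mathbb E[P_1\mid\mathcal V],\qquad K=\operatorname{span}\{w,u,P_2w\}.$$

The $\sigma$-algebra $\mathcal V$ is the learner's final view, and it determines $K$.

**Proof outline.** The theorems follow from three statements about the hard instance. Appendix B proves the two propositions, and Appendix C proves the lemma.

**Proposition 5 (No prediction outside $K$).** *If $v$ is a linear combination of $w$, $u$ and $P_2w$ with fixed coefficients, then*

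$$\mathbb E\|\Pi_{K^\perp}\bar Pv\|^2\le C\sqrt\varepsilon+o(1).$$

**Proposition 6 (No free direction).** *With probability at least $1-C\sqrt\varepsilon-o(1)$, we have $\bar P+P_2\succeq\kappa I$.*

**Lemma 7 (Moments).** *Let $G=X_2X_1^\top$ and $\Lambda=I-G^\top G$. For each fixed polynomial $f$ in $G$ and $G^\top$, the quantity $y^\top fy$ converges in $L^2$ to the constant $\varphi(f)=\lim\mathbb E\operatorname{tr}(f)/d$. Moreover,*

$$\varphi(G)=\rho,\qquad\varphi(\Lambda)=\beta(1-\rho^2),$$

$$\varphi\big((I-G)(I-G)^\top\big)=A_0,\qquad\varphi\big((I-G)\Lambda\big)=A_1,\qquad\varphi(\Lambda^2)=A_2,$$

$$\varphi\big(\Lambda(G^\top G-G^2)\big)=\alpha\beta\gamma\big[\beta(1-\rho^2)+2\gamma\rho^2\big]>0.$$

### A.1 Proof of Theorem 2

**Part 1.** For any first task,

$$\|X_1v_c-y\|\le\|X_1\|\,\|P_1(v_c-w)\|,$$

with equality on the hard instance. The vector $v_c$ depends only on $(P_1,w,O)$ and is linear in $w$. The law of $O$ is invariant under orthogonal conjugation. Hence $\|P_1(v_c-w)\|/\|w\|$ has the same law for all first tasks. On the hard instance,

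$$X_1v_c-y=(G^\top-I+c\Lambda)y,\tag{1}$$

and Lemma 7 gives the limit.

**Part 2.** Put $v=v_{c_\star}$ and $h_0=(I-P_2)w$, and define

$$g=(I-P_2)P_1(v-w),\qquad \bar g=\mathbb E[g\mid\mathcal V]=(I-P_2)(\bar Pv-w).$$

We have $(I-P_2)K=\operatorname{span}\{h_0\}$. By Proposition 5, the mean squared distance from $\bar g$ to this line is at most $C\sqrt\varepsilon+o(1)$.

Next we bound the component along the line. Since $X_1h_0=\Lambda y$, equation (1) and Lemma 7 give, in $L^2$,

$$\langle g,h_0\rangle\to c_\star A_2-A_1=0,\qquad\|h_0\|^2\to\beta(1-\rho^2)>0.$$

The vector $h_0$ is $\mathcal V$-measurable, so $\langle\bar g,h_0\rangle\to0$ in $L^2$ as well. As $\bar g$ is bounded, we conclude that

$$\mathbb E\|\bar g\|^2\le C\sqrt\varepsilon+o(1).\tag{2}$$

Any admissible output has the form $\hat w=v+h$, where $h$ is $\mathcal V$-measurable and $P_2h=0$. Therefore

$$\mathbb E\big[\|X_1\hat w-y\|^2\mid\mathcal V\big]-\mathbb E\big[\|X_1v-y\|^2\mid\mathcal V\big]=2\langle\bar g,h\rangle+h^\top(\bar P+P_2)h.\tag{3}$$

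On the event of Proposition 6, the right side is at least $-\|\bar g\|^2/\kappa$. Off that event, the left side is at least $-C$, because $v$ is bounded. Taking expectations and using (2) and Part 1 proves the claim.

**Part 3.** Take any first task, scaled so that $\|w\|=1$. Define $v$ and $g$ as above, and let $z=v-w$.

We first show that $g$ does not vanish. As in Part 1, the law of $\|g\|$ can be computed on the hard instance. There, the vector $h=(I-P_2)X_1^\top(G^\top-G)y$ has norm at most 2, and

$$\langle g,h\rangle=y^\top(G-I+c_\star\Lambda)\Lambda(G^\top-G)y\ \to\ \varphi\big(\Lambda(G^\top G-G^2)\big)>0.$$

Here we used that the product of a symmetric and an antisymmetric matrix has trace zero. Thus $\liminf\mathbb E\|g\|^2>0$.

The learner uses its seed to choose a uniform set $J$ of $\lfloor b/(4p)\rfloor$ coordinates, so that $\delta=|J|/p\to\varepsilon/4$. For each $i\in J$ it stores a rounded copy $\hat p_i$ of the $i$th column of $P_1$. Each entry is rounded, independently and without bias, to one of the two nearest multiples of $p^{-1/2}$. The integer vector $\sqrt p\,\hat p_i$ has $\ell_1$ norm at most $2p$. There are at most $2^p\binom{3p}{p}\le2^{4p}$ such vectors, so the columns fit in $b$ bits.

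The learner outputs $v-s\hat g$, where $s>0$ is a constant and

$$\hat g=(I-P_2)\sum_{i\in J}z_i\hat p_i .$$

This output fits the second task. Over the seed, $\hat g$ has mean $\delta g$ and second moment at most $\frac54\delta\|z\|^2$. The normalized forgetting is therefore at most

$$\mathbb E\|P_1z\|^2-2s\delta\,\mathbb E\|g\|^2+\tfrac54s^2\delta\,\mathbb E\|z\|^2 .$$

Since $z$ is bounded, a small enough $s$ gives $F_\star-\kappa\varepsilon+o(1)$.

The final assertion of the theorem follows because $F_p(b)$ is nonincreasing in $b$. ∎

### A.2 Proof of Theorem 4

Let $v=a_1u+a_2w+a_3h_0$ and $s=a_1+a_2-1$. On the hard instance,

$$X_1v-y=\big(a_1(G^\top-I)+sI+a_3\Lambda\big)y,\qquad X_2v-y=\big(a_2(G-I)+sI\big)y.$$

By Lemma 7 the objective tends to $\Phi_\lambda(a)$. The argument of Part 1 shows that no other first task gives a larger value. Being a nonnegative quadratic, $\Phi_\lambda$ has a minimizer, which we fix.

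For the lower bound, set $g=P_1(v-w)+\lambda P_2(v-u)$ and $\bar g=\mathbb E[g\mid\mathcal V]$. Then $\Pi_{K^\perp}\bar g=\Pi_{K^\perp}\bar Pv$, which Proposition 5 controls. The inner products of $g$ with $u,w,h_0$ converge in $L^2$ to the entries of $\frac12\nabla\Phi_\lambda(a)=0$. The Gram determinant of these three bounded vectors converges to $\beta\gamma(1-\rho^2)^2>0$. Hence (2) holds again.

The analogue of (3) has the quadratic term $h^\top(\bar P+\lambda P_2)h$. On the event of Proposition 6 this is at least $\min(1,\lambda)\kappa\|h\|^2$, and we conclude as in Part 2. ∎

## B Decoupling the Two Tasks

We use concentration on the rotation group (Meckes, 2019, Chapter 5). If $U$ is Haar on $SO(N)$ with $N\ge3$, and $f$ is $L$-Lipschitz in the Frobenius norm, then

$$\mathbb E\,e^{s(f(U)-\mathbb Ef(U))}\le e^{Cs^2L^2/N}\qquad(s\in\mathbb R).\tag{4}$$

Let $A$ be an $N\times N$ matrix with $\|A\|\le1$, and let $S$ be a uniform $j$-dimensional subspace. Applying (4) to $U\mapsto\langle Ux,AUx'\rangle$, for $x,x'$ in a $\frac14$-net of the unit sphere of a fixed $j$-dimensional subspace, gives

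$$\Pr\Big[\big\|\Pi_S\big(A-\tfrac{\operatorname{tr}A}{N}I\big)\Pi_S\big\|>C\sqrt{(j+s)/N}\Big]\le2e^{-s}\qquad(s\ge0).\tag{5}$$

In particular, the norm in (5) has second moment at most $Cj/N$.

### B.1 The representation

Let $\eta\in(0,\eta_0]$, where $\eta_0$ is a small constant depending on $\alpha$ and $\beta$, and let $k=\lfloor\eta p\rfloor$. The constants in Sections B.1 and B.2 do not depend on $\eta$.

Draw $(X_0,O_0)$ with the law that $(X_1,O)$ has in the hard instance, and put $w=X_0^\top y$. Given these, draw a uniform $k$-dimensional subspace $T$ containing $w$. Define

$$E=T+O_0^\top T,\qquad\mathcal S=\sigma(X_0,O_0,T).$$

Given $\mathcal S$, draw independent Haar rotations $U\in SO(E^\perp)$ and $R\in SO(T)$, each extended to $\mathbb R^p$ by the identity. Set

$$X_1=X_0O_0UO_0^\top U^\top,\qquad \tilde O=RO_0R^\top,\qquad X_2=X_0\tilde O,\qquad O=U\tilde OU^\top .$$

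Given $\mathcal S$, the first task depends only on $U$ and the second only on $R$.

**Lemma 8.** *We have $X_2=X_1O$, $X_1^\top y=w$ and $T+O^\top T=E$. The triples $(X_1,O,T)$ and $(X_0,\tilde O,T)$ both have the law of $(X_0,O_0,T)$.*

*Proof.* Both $R$ and $O_0^\top RO_0$ act as the identity on $E^\perp$, so they commute with $U$. Hence

$$X_1O=X_0O_0\,U(O_0^\top RO_0)R^\top U^\top=X_0RO_0R^\top=X_2 .$$

Since $U$ fixes $w$ and $O_0^\top w$, we have $X_1^\top y=UO_0U^\top O_0^\top w=w$. Also $T+O^\top T=UR\,(T+O_0^\top T)=E$.

Now condition on $(w,T)$. The matrix $X_0$ is uniform subject to $X_0^\top y=w$, and it is independent of $(O_0,U,R)$. We obtain $X_1$ by multiplying $X_0$ by an orthogonal matrix that fixes $w$ and depends only on $(O_0,U)$. So $X_1$ has the same conditional law as $X_0$ and is also independent of $(O_0,U,R)$.

The rotation $R$ is independent of $(O_0,U)$, and $O=R(UO_0U^\top)R^\top$. By conjugation invariance, it remains to show that $UO_0U^\top$ has the law of $O_0$.

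Write $O_0=VO'V^\top$, where $O'$ is a copy of $O_0$ and $V$ is an independent Haar element of the orthogonal group of $T^\perp$. Then $E=VE'$ with $E'=T+O'^\top T$. We may take $U=VU'V^\top$, where $U'$ is Haar on $SO(E'^\perp)$ and $(O',U')$ is independent of $V$. Thus $UO_0U^\top=(VU')O'(VU')^\top$. The product $VU'$ is again Haar and independent of $O'$. ∎

We may therefore run the learner on this probability space. For random vectors, write $z\approx z'$ if $\mathbb E\|z-z'\|^2\le C\eta+o(1)$. The next lemma applies to each of the three triples in Lemma 8.

**Lemma 9.**

(a) *With probability $1-o(1)$, we have $\|\Pi_TO\Pi_T\|\le1-\alpha/2$ and*

$$\|X_1x\|^2\ge\tfrac\gamma2\|x\|^2\quad\text{for all }x\in T+OT+O^\top T .$$

(b) *Let $z$ be a bounded vector-valued function of $(X_1,O)$, and let $E_1=\operatorname{span}\{w,u\}$. Then $\Pi_Tz\approx\langle w,z\rangle w$ and $\Pi_Ez\approx\Pi_{E_1}z$.*

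*Proof.* (a) The subspace $T$ is uniform and independent of $O$, and $\operatorname{tr}O/p\to\rho$ in probability. So (5) gives the first bound when $\eta_0$ is small.

Given $(w,T,O)$, we have $P_1=ww^\top+P'$, where $P'$ projects onto a uniform $(d-1)$-dimensional subspace of $w^\perp$. The space $T+OT+O^\top T$ contains $w$ and has dimension at most $3k$. Applying (5) inside $w^\perp$, with the random rotation moved from $P'$ to this space, gives the second bound.

(b) Given $(X_1,O)$, the space $T\cap w^\perp$ is uniform of dimension $k-1$ in $w^\perp$. So for any function $x$ of $(X_1,O)$ with $x\perp w$,

$$\mathbb E\big[\|\Pi_Tx\|^2\mid X_1,O\big]=\tfrac{k-1}{p-1}\|x\|^2\le\eta\|x\|^2 .\tag{6}$$

This proves the first relation.

For the second, let $z'=z-\Pi_{E_1}z$. Both $z'$ and $Oz'$ are orthogonal to $w$. On the event in (a), all $t,t'\in T$ satisfy $\|t+O^\top t'\|^2\ge\frac\alpha2(\|t\|^2+\|t'\|^2)$. By Cauchy–Schwarz,

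$$\|\Pi_Ez'\|^2\le\tfrac2\alpha\big(\|\Pi_Tz'\|^2+\|\Pi_TOz'\|^2\big).$$

Now apply (6), and note that $E_1\subseteq E$. ∎

### B.2 What the message and the side information reveal

Define

$$H_0=\mathbb E[P_1\mid\mathcal S],\qquad H=\mathbb E[P_1\mid\mathcal S,M],\qquad\Delta=H-H_0 .$$

Given $\mathcal S$, the pair $(P_1,M)$ is independent of $R$. So neither conditional expectation changes if we also condition on $R$. Since $\mathcal V\subseteq\sigma(\mathcal S,M,R)$, it follows that

$$\bar P=\mathbb E[H\mid\mathcal V].\tag{7}$$

**Lemma 10.** *We have $\|\Delta\|\le1$, $\Delta w=0$ and $\mathbb E\|\Delta\|_F^2\le C\varepsilon p$.*

*Proof.* The first two claims follow from $0\preceq P_1\preceq I$ and $P_1w=w$.

For the third, condition on $\mathcal S$. The map $U\mapsto P_1=X_1^\top X_1$ is 4-Lipschitz in the Frobenius norm, and $\dim E^\perp\ge p/2$. Let a message $\mu$ have conditional probability $\pi_\mu>0$, and let $\Delta_\mu$ be the corresponding value of $\Delta$. If $\Delta_\mu\neq0$, put $f=\langle P_1-H_0,\Delta_\mu\rangle/\|\Delta_\mu\|_F$. Jensen's inequality and (4) give

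$$e^{s\|\Delta_\mu\|_F}\le\mathbb E[e^{sf}\mid M=\mu]\le e^{Cs^2/p}/\pi_\mu .$$

Optimizing over $s$ yields $\|\Delta_\mu\|_F^2\le(C/p)\log(1/\pi_\mu)$. We average over $\mu$ and use that the entropy of $M$ is at most $b\log2$. ∎

Next let $B=P_2-\frac dpI$, so that $\operatorname{tr}B=0$ and $\|B\|\le1$. Averaging over $U$ gives

$$\bar O:=\mathbb E[O\mid\mathcal S,R]=\Pi_EO\Pi_E+\rho'\,\Pi_{E^\perp},\qquad\rho'=\frac{\operatorname{tr}(\Pi_{E^\perp}O)}{\dim E^\perp}.$$

Since $\dim E\le2k$, we have $|\rho'-\operatorname{tr}O/p|\le C\eta$.

**Lemma 11.** *For large $p$, we have $\big\|H_0-\frac dpI-\bar OB\bar O^\top\big\|\le C\eta$.*

*Proof.* Condition on $(\mathcal S,R)$, which fixes $B$. Fix a unit vector $x$, and let $\xi=(O-\bar O)^\top x$. Since $P_1=OP_2O^\top$ and $\mathbb E\xi=0$,

$$x^\top\big(H_0-\tfrac dpI-\bar OB\bar O^\top\big)x=\mathbb E\,\xi^\top B\xi .$$

Write $x=\Pi_Ex+re$, with a unit vector $e\in E^\perp$ and $0\le r\le1$. The vector $\theta=U^\top e$ is uniform on the unit sphere of $E^\perp$, and

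$$\Pi_E\xi=r\,\Pi_E\tilde O^\top\theta,\qquad\langle e,\xi\rangle=\langle\theta,\tilde O^\top\Pi_Ex\rangle+r\big(\theta^\top\tilde O\theta-\rho'\big).$$

These have second moments at most $C\eta$ and $C/p$, respectively. With $F=E+\operatorname{span}\{e\}$, we obtain $\mathbb E\|\Pi_F\xi\|^2\le C\eta$.

Conjugation by an element of $SO(F^\perp)$ preserves $\bar O$ and the conditional law of $O$, and such an element fixes $x$. So the law of $\xi$ is invariant under $SO(F^\perp)$. Consequently,

$$\mathbb E\,\xi\xi^\top=\mathbb E\,(\Pi_F\xi)(\Pi_F\xi)^\top+\nu\,\Pi_{F^\perp},\qquad0\le\nu\le4/\dim F^\perp .$$

As $B$ is traceless, $|\operatorname{tr}(B\Pi_{F^\perp})|\le\dim F$. Hence $|\mathbb E\,\xi^\top B\xi|\le C\eta$. The matrix in the lemma is symmetric, so this bounds its norm. ∎

The next lemma shows that the relevant vectors remain spread out given $\mathcal S$. Let $t=R^\top w$. Given $(\mathcal S,M)$, it is uniform on the unit sphere of $T$.

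**Lemma 12.** *For $v$ as in Proposition 5, there is an $\mathcal S$-measurable matrix $L$ with $\|L\|\le C$ and $v\approx\langle w,v\rangle w+Lt$.*

*Proof.* Let $\Pi=\Pi_{T^\perp}$ and $P_0=X_0^\top X_0$. Then $\Pi R=R^\top\Pi=\Pi$, $u=\tilde O^\top w$ and $P_2=\tilde O^\top P_0\tilde O$. By Lemma 9(b), it suffices to approximate $\Pi v$ by $Lt$. We have $\Pi w=0$ and $\Pi u=\Pi O_0^\top t$, so only $\Pi P_2w$ remains.

Let $z_1=\tilde Ow$ and $z_2=P_0z_1$. Both are functions of $(X_0,\tilde O)$. By Lemma 7, $\langle w,z_2\rangle=\langle w,z_1\rangle=\langle u,w\rangle\to\rho$ in $L^2$. Lemma 9(b), applied to $(X_0,\tilde O,T)$, gives

$$z_1\approx\rho w+\Pi O_0t,\qquad z_2\approx\rho w+\Pi P_0z_1\approx\rho w+\Pi P_0\Pi O_0t .$$

Therefore

$$\Pi P_2w=\Pi O_0^\top R^\top z_2\approx\Pi O_0^\top\big(\rho I+\Pi P_0\Pi O_0\big)t.\qquad∎$$

### B.3 Proof of Proposition 5

By (7) and Jensen's inequality,

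$$\mathbb E\|\Pi_{K^\perp}\bar Pv\|^2\le2\,\mathbb E\|\Delta v\|^2+2\,\mathbb E\|\Pi_{K^\perp}H_0v\|^2 .$$

For the first term, we have $\mathbb E[tt^\top\mid\mathcal S,M]=\Pi_T/k$. Lemmas 10 and 12 then give

$$\mathbb E\|\Delta v\|^2\le\frac{C\,\mathbb E\|\Delta\|_F^2}{k}+C\eta+o(1)\le C\Big(\frac\varepsilon\eta+\eta\Big)+o(1).$$

For the second term, compare $\bar O=\rho'I+\Pi_E(O-\rho'I)\Pi_E$ with

$$\hat O=\rho I+\Pi_{E_1}(O-\rho I)\Pi_{E_1},$$

which is a function of $(X_1,O)$. For any bounded function $z$ of $(X_1,O)$, two applications of Lemma 9(b) give $\bar Oz\approx\hat Oz$. Likewise $\bar O^\top z\approx\hat O^\top z$. Using Lemma 11, and then these relations with $z=v$ and $z=B\hat O^\top v$, we obtain

$$H_0v\approx\tfrac dp\,v+\hat OB\hat O^\top v .$$

The right side lies in $K$, because $E_1\subseteq K$ and $P_2K\subseteq K$. So the second term is at most $C\eta+o(1)$.

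If $\varepsilon\le\eta_0^2$, we take $\eta=\sqrt\varepsilon$. Otherwise the proposition is trivial for a large enough $C$. ∎

### B.4 Proof of Proposition 6

Here $\eta$ is a small constant, chosen in Step 1 as a function of $\alpha$ and $\beta$. We show that every $\mathcal V$-measurable vector $h$ with $\|h\|\le1$ satisfies

$$\mathbb E\|h\|^2\le C_1\,\mathbb E\big[\|X_1h\|^2+\|X_2h\|^2\big]+C\sqrt\varepsilon+o(1).\tag{8}$$

This suffices. Let $q$ be the probability that $\bar P+P_2$ has an eigenvalue below $1/(2C_1)$. Take $h$ to be a measurably chosen unit eigenvector for the least eigenvalue on that event, and zero otherwise. Then (8) gives $q\le q/2+C\sqrt\varepsilon+o(1)$.

**Step 1: $H_0$ is bounded below.** Let $x$ be a unit vector and $s=\|\Pi_{E^\perp}x\|^2$. With probability $1-o(1)$ we have $|\rho'|\le1-\alpha/2$. Lemma 11 and $P_2\succeq0$ then give

$$x^\top H_0x\ge\tfrac dp\big(1-\|\bar O^\top x\|^2\big)-C\eta\ge\tfrac12\alpha\gamma s-C\eta .$$

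Also, with probability $1-o(1)$, the event of Lemma 9(a) has conditional probability at least $\frac12$ given $\mathcal S$. In that case $z^\top H_0z\ge\gamma\|z\|^2/4$ for all $z\in E$. Since $0\preceq H_0\preceq I$, this implies

$$x^\top H_0x\ge\tfrac18\gamma(1-s)-s .$$

We use the first bound when $s>\gamma/32$ and the second otherwise. For small enough $\eta$, it follows that $H_0\succeq2\kappa_1I$ with probability $1-o(1)$, where $\kappa_1=\alpha\gamma^2/256$.

**Step 2: $H$ has few small eigenvalues.** Let $W$ be the span of the eigenvectors of $H$ with eigenvalue below $\kappa_1$, and let $\ell=\dim W$. On the event of Step 1, every unit $x\in W$ has $x^\top\Delta x\le-\kappa_1$, so $\ell\kappa_1^2\le\|\Delta\|_F^2$. By Lemma 10,

$$\mathbb E\ell/k\le C\varepsilon+o(1).$$

Write $h=h_W+h'$ with $h_W=\Pi_Wh$. Since $h$ is $(\mathcal S,M,R)$-measurable,

$$\mathbb E\|X_1h\|^2=\mathbb E\,h^\top Hh\ge\kappa_1\,\mathbb E\|h'\|^2 .\tag{9}$$

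**Step 3: the second task controls $\Pi_TW$.** Let $\Gamma_0$ be the projection of $\mathbb R^d$ onto $(X_0T)^\perp$, and put $A=\Gamma_0X_0O_0$. The range of $R-I$ lies in $T$, so $\Gamma_0X_2=AR^\top$. Let $\Gamma_1$ be the projection onto $A\Pi_{T^\perp}W$, which has rank at most $\ell$. For $x\in W$,

$$\|X_2x\|^2\ge\|(I-\Gamma_1)AR^\top x\|^2=\|AR^\top\Pi_Tx\|^2-\|\Gamma_1AR^\top\Pi_Tx\|^2 .$$

For the first term, apply Lemma 9(a) to $(X_0,O_0,T)$. With probability $1-o(1)$, every $z\in T$ satisfies

$$\|Az\|^2=\min_{z'\in T}\|X_0(O_0z-z')\|^2\ge\tfrac\gamma2\operatorname{dist}(O_0z,T)^2\ge\tfrac{\alpha\gamma}4\|z\|^2 .$$

For the second term, condition on $(\mathcal S,M)$, which fixes $A$, $W$ and $\Gamma_1$. Then $R^\top\Pi_TW$ is a uniform subspace of $T$ of dimension at most $\ell$. The compression of $A^\top\Gamma_1A$ to $T$ has norm at most 1 and trace at most $\min(\ell,k)$. By (5) inside $T$, the supremum of the second term over the unit ball of $W$ has conditional mean at most $C\sqrt{\ell/k}$. Hence

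$$\tfrac{\alpha\gamma}4\,\mathbb E\|\Pi_Th_W\|^2\le\mathbb E\|X_2h_W\|^2+C\sqrt\varepsilon+o(1).\tag{10}$$

**Step 4: the learner cannot avoid $T$.** The vector $h$ is a function of $(X_1,O)$, and $w\in T$. The equality in (6) therefore gives, for large $p$,

$$\tfrac\eta2\,\mathbb E\|h\|^2\le\mathbb E\|\Pi_Th\|^2\le2\,\mathbb E\|\Pi_Th_W\|^2+2\,\mathbb E\|h'\|^2 .$$

Combining this with (9), (10) and $\|X_2h_W\|^2\le2\|X_2h\|^2+2\|h'\|^2$ proves (8). ∎

## C Auxiliary Derivations

### C.1 Proof of Lemma 7

The empirical spectral distribution of $Q_m$ tends to the uniform law on the circle (Meckes, 2019). So $\operatorname{tr}(O^j)/p\to\rho$ in probability for each integer $j\ne0$.

A uniformly rotated projection is asymptotically free from any independent, bounded family of matrices with a limiting joint distribution (Collins & Śniady, 2006). We apply this to $P_1$ and $\{O,O^\top\}$. The formula for mixed moments of free variables (Nica & Speicher, 2006, Theorem 14.4) gives, for $Z_i\in\{O,O^\top\}$,

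$$\frac1d\operatorname{tr}\prod_{i=1}^j\big(X_1Z_iX_1^\top\big)\ \to\sum_{\pi\in NC(j)}\gamma^{\,j-|\pi|}\,k_\pi(Z_1,\dots,Z_j).$$

The sum is over noncrossing partitions, and $k_\pi$ is the product of the limiting free cumulants over the blocks of $\pi$. By (4), the convergence holds in probability.

The law of $G=X_1OX_1^\top$ is invariant under orthogonal conjugation, so $y$ may be replaced by a uniform unit vector. By (5) with a one-dimensional subspace, $y^\top fy$ has the same limit as $\operatorname{tr}(f)/d$. Boundedness gives convergence in $L^2$.

The first cumulant is $\rho$, and the moment–cumulant relations give

$$\begin{aligned}
k_2&=k(O^\top,O)=1-\rho^2,& k_2'&=k(O,O)=\alpha\rho,\\
k_3&=k(O^\top,O,O)=-\alpha\rho(1+2\rho),& k_3'&=k(O,O,O)=\alpha\rho(1-2\rho),\\
k_4&=k(O^\top,O,O^\top,O)=\alpha(5\rho^3+3\rho^2-\rho-1),& k_4'&=k(O^\top,O,O,O)=\alpha(5\rho^3-\rho).
\end{aligned}$$

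Cumulants of order at most three are unchanged by permuting their arguments or exchanging $O$ with $O^\top$. Thus $\varphi(G)=\rho$, and

$$\begin{aligned}
\varphi(G^\top G)&=\rho^2+\gamma k_2,\qquad\varphi(G^2)=\rho^2+\gamma k_2',\\
\varphi(G^\top G^2)&=\rho^3+\gamma\rho(2k_2+k_2')+\gamma^2k_3,\\
\varphi((G^\top G)^2)&=\rho^4+\gamma\rho^2(4k_2+2k_2')+\gamma^2(2k_2^2+4\rho k_3)+\gamma^3k_4,\\
\varphi(G^\top G^3)&=\rho^4+3\gamma\rho^2(k_2+k_2')+\gamma^2(2k_2k_2'+3\rho k_3+\rho k_3')+\gamma^3k_4'.
\end{aligned}$$

Substituting $\Lambda=I-G^\top G$ and expanding gives the stated values. ∎

### C.2 Proof of Corollary 3

Put $s=1+\rho$ and

$$q_0=\alpha s^2,\quad q_1=1+\rho+\rho^2+3\rho^3,\quad r_0=1+\rho-\rho^2+\rho^3,\quad r_1=2-3\rho^2+4\rho^3 .$$

Expanding $A_0A_2-A_1^2$ gives

$$\frac{F_\star}{\alpha\gamma}=\frac{\alpha r_0\beta^2+r_1\beta\gamma+2q_0\gamma^2}{q_0\beta^2+q_1\beta\gamma+q_0\gamma^2}.$$

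This is a weighted average of $r_0/s^2$, $r_1/q_1$ and $2$. All three lie in $[\frac12,2]$, because

$$2r_0-s^2=\alpha^2(1+2\rho),\qquad2r_1-q_1=\alpha^2(3+5\rho),\qquad r_0\le s^2,\qquad r_1\le2q_1 .$$

The average tends to $\frac12$ as $\alpha\to0$ and to $2$ as $\beta\to0$. This proves the bounds and their sharpness.

For monotonicity, let $x=\gamma/\beta$ and write

$$\frac{F_\star}{\gamma}=\frac{V_0+V_1x+V_2x^2}{q_0+q_1x+q_0x^2},\qquad V_0=\alpha^2r_0,\quad V_1=\alpha r_1,\quad V_2=2\alpha q_0 .$$

Let primes denote derivatives in $\rho\in[0,1)$, and let $[f,g]=fg'-f'g$. The quantity $-\partial_\rho F_\star$ has the sign of

$$\begin{aligned}&[V_0,q_0](1+x^2)+[V_2,q_0](x^2+x^4)+[V_1,q_1]x^2\\&\quad+\big([V_0,q_1]+[V_1,q_0]\big)x+\big([V_2,q_1]+[V_1,q_0]\big)x^3 .\end{aligned}$$

We check the terms in turn.

- We have $(r_0/s^2)'=-\alpha(\rho^2+4\rho+1)/s^3$. So $V_0/q_0=\alpha r_0/s^2$ has a negative derivative, as does $V_2/q_0=2\alpha$. The first two brackets are positive.
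- We have $V_1'=-2-6\rho+21\rho^2-16\rho^3\le0$, because $21\rho^2\le8\rho+16\rho^3$. As $q_1'>0$, this gives $[V_1,q_1]\ge0$.
- We have $[V_1,q_0]=\alpha^2s(4+6\rho-12\rho^2-4\rho^3)\ge-6\rho^2\alpha^2s$.
- Since $r_0\ge1$ and $\alpha r_0'=1-\rho(3-5\rho+3\rho^2)\le1$, we have $-V_0'\ge\alpha$. Hence $[V_0,q_1]\ge\alpha s$. As $6\rho^2\alpha\le8/9$, the coefficient of $x$ is positive.
- Since $-V_2'=8\rho\alpha s$, we have $[V_2,q_1]\ge8\rho\alpha s$. So the coefficient of $x^3$ is nonnegative.

Thus $F_\star$ is strictly decreasing in $\rho$, and hence strictly increasing in $\alpha$. ∎
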